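\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rq}{\mathcal R_q}
\newcommand{\ee}{\mathrm e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{How Much of a Connected Public Good Can Be Financed When Links Fail?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When public output is the size of the largest connected group of active
players, a participant will pay at most the value of the output her withdrawal
destroys. Angulo (2026) showed that, with reliable links, the best network on
\(N\geq5\) players is the path, which finances asymptotically one quarter of
gross social benefit. How much of this result survives when links can fail? We
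let each link of a simple network fail independently with probability \(q\),
after risk-neutral players have chosen whether to participate. The quarter
remains attainable if and only if \(Nq\to0\). Beyond that point the best share
descends a staircase: for each fixed integer \(d\geq1\), it converges to
\(1/(4d)\) when \(Nq^{d}\to0\) and \(Nq^{d-1}\to\infty\). For fixed
\(q\in(0,1)\), it is asymptotic to \(\ln(1/q)/(4\ln N)\). Chains of cliques
attain these values, and a lower bound on the financing gap of every network
shows that they cannot be improved. On each step with \(d\geq2\), every
asymptotically optimal network places almost all of its cost-bearing capacity
on a fraction \(1/d\) of its participants.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A group of \(1001\) volunteers runs radio relays along a valley. All of them
use the largest set of relays that can reach one another, but only those who
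keep a relay switched on contribute to the bill. Nobody will pay more than the
value of the output she would lose by switching off. \citet{Angulo2026} calls
this loss her withdrawal responsibility and proves that its sum over the group
is largest when the relays form a single line. Here that sum is \(251{,}001\),
about a quarter of the \(1001^2\) units the volunteers enjoy in total. Now
suppose that each radio link is down one percent of the time, independently of
the others. The line has ten broken links on average, and an operator can
threaten only the fragment she belongs to. A row of \(500\) triangles stays
connected with probability at least \(0.85\), and whenever it does, its
responsibilities sum to at least \(125{,}000\). The triangles protect the
service, but half of the operators now supply only a detour and can be charged
very little. Is this sacrifice necessary? How large must it become as links get
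worse?

The answer is not obvious, because failures can also create responsibility. A
cycle of \(N\) relays with reliable links has total responsibility \(N\). If
each link fails with probability \(1/N\), then with probability at least
\(1/\ee\) exactly one fails and the cycle becomes a path. Expected total
responsibility rises to at least \(N^2/(4\ee)\). A designer might hope to
exploit this effect on a larger scale. She would install many overlapping
routes, so that the failures leave a single long one on which most participants
are indispensable. We prove that, in each regime of Table~\ref{tab:staircase},
no such design does asymptotically better than a row of cliques.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Failure probability & An optimal network & Best share\\
\hline
\(q\ll N^{-1}\) & path & \(1/4\)\\
\(N^{-1}\ll q\ll N^{-1/2}\) & chain of triangles & \(1/8\)\\
\(N^{-1/2}\ll q\ll N^{-1/3}\) & chain of \(4\)-cliques & \(1/12\)\\
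\(\vdots\) & \(\vdots\) & \(\vdots\)\\
fixed \(q\in(0,1)\) & cliques of order \(\sim\log_{1/q}N\)
 & \(1/(4\log_{1/q}N)\)\\
\hline
\end{tabular}
\caption{\textbf{The financeable share falls in steps.} The last column is the
largest ratio of cost-bearing capacity to expected gross social benefit among
networks on \(N\) players. Optimality and shares are asymptotic as
\(N\to\infty\).}
\label{tab:staircase}
\end{table}

\subsection{Summary of contributions}
\label{subsec:contributions}

Our main result bounds the capacity of every simple network. If links fail
independently with probability \(q\), then for every integer \(d\geq1\) the
expected total responsibility is at most
\[
 \frac{N^2}{4d}+\frac{10d^3N}{q^{d-1}}
\]
(Theorem~\ref{thm:upper}). For fixed \(d\), the second term is negligible as
soon as \(Nq^{d-1}\to\infty\). In the other direction, a chain of cliques of
order \(d+1\) achieves \((1-o(1))N^2/(4d)\) as soon as \(Nq^d\to0\)
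(Theorem~\ref{thm:chain}). The bound for \(d+1\) thus takes effect at the same
scale of \(q\) at which the construction for \(d\) stops working.

We then describe the optimal networks on each step with \(d\geq2\). Apart from
a vanishing fraction of its positions, every asymptotically optimal network
consists of blocks in which two adjacent participants share \(d-1\) private
neighbors. The participants who join consecutive blocks make up a fraction
\(1/d\) of the group and carry almost all of its capacity
(Theorem~\ref{thm:structure}).

Finally, we obtain the smallest voluntary-financing gap that network design can
achieve in each regime of Table~\ref{tab:staircase}
(Corollary~\ref{cor:staircase}). In particular, the limit of one quarter holds
exactly when \(Nq\to0\). At any fixed failure probability the financeable share
vanishes on every network, although on the best networks it does so only at
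rate \(1/\ln N\). We do not determine the best share at the transitions between
steps, where \(Nq^d\) has a finite positive limit.

\subsection{Related work}
\label{subsec:related}

The closest work is \citet{Angulo2026}, from which we take the participation
game, the payment ceilings, and the use of a centroid to organize withdrawal
losses. That paper solves the extremal problem exactly for reliable links. Its
proof passes to a spanning tree, since deleting links from a network that stays
connected can only raise responsibility. This reduction is unavailable here,
because the deleted links are the ones that protect output against failure.

A large literature shows that noise weakens individual incentives in large
groups \citep{MailathPostlewaite1990,FudenbergEtAl1998}. When players' signals
are independent and nondegenerate, their average influence on a bounded outcome
is \(O(N^{-1/2})\) \citep{AlNajjarSmorodinsky2000}. Those bounds need
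randomness at the level of each player. Link failures differ because a
well-connected participant is almost immune to them. Our results measure how
many other participants that immunity requires. Other work on unreliable
networks studies strategic link formation \citep{BalaGoyal2000}, welfare-optimal
design under node failures \citep{LombardiEtAl2026}, the most reliable graphs
with a given redundancy \citep{BrandEtAl2026}, and the probability that a vertex
is a cut vertex after percolation \citep{BonneauEtAl2021}. We know of no earlier
sharp bound, over all graphs, on the losses caused by cut vertices after
independent link failures.

The proof borrows three known ideas. The first is to bound pivotal events by
correlating the outcome with a martingale. Arguments of this kind appear in
percolation \citep{AizenmanKestenNewman1987,Hutchcroft2021} and in the analysis
of decision trees \citep{ODonnellServedio2007}, and square-root bounds on
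pivotal links go back to \citet{MooreShannon1956}. Lemma~\ref{lem:bundle} is a
weighted inequality of this type. Such bounds do not control our quantity
directly, since an indispensable participant need not have any indispensable
link. The second idea is random sampling in the manner of
\citet{ClarksonShor1989}, which we use to group links into independent bundles.
The third is the tightness of the largest component, due to
\citet{Hutchcroft2021}. The new step is Lemma~\ref{lem:crowded}, which shows
that closely spaced cut vertices carry little responsibility in every
sufficiently unreliable network.

\section{The model}
\label{sec:model}

A \emph{network} is a finite, simple, undirected, connected graph \(G=(V,E)\)
with \(N=|V|\geq3\) vertices, one for each player. For any graph \(J\), let
\(L(J)\) be the order of its largest component, with value zero when \(J\) has
no vertices. The \emph{withdrawal responsibility} of a vertex and the
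\emph{aggregate responsibility} of \(J\) are
\[
 r_i(J)=L(J)-L(J-i),
 \qquad
 R(J)=\sum_i r_i(J).
\]

Events occur in three stages. First, an institution commits to a
\emph{cost-division rule}, which specifies nonnegative charges \(c_i(A)\),
\(i\in A\), summing to the operating cost \(C\geq0\) for every nonempty
\(A\subseteq V\). Second, the players simultaneously decide whether to be
active, which determines the active set \(A\). Third, each link fails
independently with probability \(q\in(0,1)\). We write \(H\) for the random
graph on \(V\) formed by the working links, and abbreviate \(L=L(H)\).

Players are risk neutral and value a unit of output at \(b>0\). An inactive
player's payoff is \(b\,\E L(H[A])\), and an active player's payoff is
\(b\,\E L(H[A])-c_i(A)\). An active set is \emph{Nash supportable} if some rule
makes it a pure Nash equilibrium. Setting \(q=0\) recovers the game of
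\citet{Angulo2026}.

\section{Results}
\label{sec:results}

\subsection{Participation incentives and the financeable share}
\label{subsec:incentives}

Failures replace each payment ceiling of the reliable model by its expectation.
Define
\[
 \Rq(G)=\E R(H).
\]

\begin{lemma}[Supportability]
\label{lem:support}
Full participation is a Nash equilibrium under \(c\) if and only if
\(c_i(V)\leq b\,\E r_i(H)\) for every \(i\). It is Nash supportable if and only
if \(C\leq b\Rq(G)\).
\end{lemma}

\begin{proof}
Withdrawal changes the payoff of player \(i\) by \(c_i(V)-b\,\E r_i(H)\), which
gives the first claim. Summing over \(i\) shows that \(C\leq b\Rq(G)\) is
necessary. Charges proportional to \(\E r_i(H)\) show that it is sufficient.
\end{proof}

Thus \(b\Rq(G)\) is the \emph{cost-bearing capacity} of the network. The
expected gross social benefit of full participation is \(bN\,\E L\). We call
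their ratio the \emph{financeable share} and write
\[
 \sigma_q(G)=\frac{\Rq(G)}{N\,\E L},
 \qquad
 \sigma^*(N,q)=\max_{|V|=N}\sigma_q(G).
\]
Since \(L\leq N\), we always have \(\sigma_q(G)\geq\Rq(G)/N^2\).

\subsection{Network architecture and capacity under link failures}
\label{subsec:architecture}

The first theorem limits what any design can achieve. It holds for all values
of its parameters and places no restriction on degrees or on the number of
links.

\begin{theorem}[Capacity bound]
\label{thm:upper}
Let \(G\) be any simple graph on \(N\geq1\) vertices, let \(q\in(0,1)\), and
let \(d\geq1\) be an integer. Then
\begin{equation}
 \Rq(G)\leq\frac{\E L^2}{4d}+2d\,\E L
 +\ee d\sqrt{\frac{N\Var L}{q^{d-1}}}.
 \label{eq:master}
\end{equation}
Consequently,
\begin{equation}
 \Rq(G)\leq\frac{N^2}{4d}+\frac{10d^3N}{q^{d-1}}
 \label{eq:capacity}
\end{equation}
and
\begin{equation}
 \sigma_q(G)\leq\frac1{4d}+\frac{30d}{\sqrt{Nq^{d-1}}}.
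 \label{eq:share}
\end{equation}
\end{theorem}

The proof, in \ref{app:upper}, has two parts. The sets of participants cut off
by different withdrawals are nested or disjoint. If consecutive nested sets
differ by at least \(d\) participants, a counting argument bounds total
responsibility by about \(L^2/(4d)\). If two of them differ by fewer, the
smaller set hangs on at most \(d-1\) working links. A martingale argument
bounds the expected responsibility of all such positions by the last term of
\eqref{eq:master}.

Excluding players in advance does not evade the bound. A proper active set
\(A\) can bear at most \(b\Rq(G[A])\), and the right side of
\eqref{eq:capacity} increases with the number of vertices.

We next give the matching construction. For \(1\leq d\leq N-1\), put
\(n=\lfloor(N-1)/d\rfloor\). The \emph{clique chain} \(\Gamma_{N,d}\) is a row
of \(n\) complete graphs in which consecutive cliques share one vertex and
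nonconsecutive cliques are disjoint. Each clique has \(d+1\) vertices, except
that the last also receives the \(N-1-nd\) remaining ones. In particular,
\(\Gamma_{N,1}\) is the path.

\begin{theorem}[Capacity of clique chains]
\label{thm:chain}
For every \(q_0\in(0,1)\) there is a constant \(\kappa\) such that, whenever
\(0<q\leq q_0\) and \(1\leq d\leq N-1\),
\[
 \Rq(\Gamma_{N,d})\geq
 \frac{N^2}{4d}\left(1-\frac{2d}{N}-\kappa Nq^d\right).
\]
\end{theorem}

\begin{proof}
We start with the classical estimate for the reliability of a clique
\citep{Gilbert1959}. A clique of order \(m\geq2\) is disconnected only if some
set of \(j\) vertices, \(1\leq j\leq m/2\), loses all its links to the others.
The number of those links is
\[
 j(m-j)=(m-1)+(j-1)(m-1-j)\geq(m-1)+(j-1)(m/2-1).
\]
Using \(\binom mj\leq m^j/(j-1)!\), we bound the probability of disconnection
by
\[
 \sum_{1\leq j\leq m/2}\binom mj q^{j(m-j)}
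 \leq mq^{m-1}\exp\bigl(mq_0^{m/2-1}\bigr).
\]
Set \(\kappa=2\sup_{m\geq2}\exp(mq_0^{m/2-1})\), which is finite. Every clique
in the chain has order at least \(d+1\), and the orders sum to
\(N+n-1\leq2N\). Hence \(H\) is disconnected with probability at most
\(\kappa Nq^d\).

Suppose that \(H\) is connected. The \(j\)th shared vertex separates \(jd\)
vertices from at least \((n-j)d\) others. Since \(nd\geq N-d\),
\[
 R(H)\geq d\sum_{j=1}^{n-1}\min\{j,n-j\}
 \geq\frac{d(n^2-1)}4
 \geq\frac{N^2}{4d}\left(1-\frac{2d}N\right).
\]
Because \(R(H)\geq0\) in every case, taking expectations proves the claim.
\end{proof}

\subsection{Who pays in an optimal network?}
\label{subsec:incidence}

The clique chain relies on the few participants who belong to two cliques. One
might hope for an equally good network that spreads the burden more widely. On
the steps of Table~\ref{tab:staircase}, none exists.

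A \emph{\(d\)-book} in a graph consists of two adjacent vertices, its
\emph{ends}, and \(d-1\) further vertices, its \emph{pages}. Each page is
adjacent to both ends and has no neighbor outside the book. Links between pages
are allowed. A \emph{gate} is a vertex of degree \(2d\) that is an end of two
\(d\)-books having no other vertex in common.

\begin{theorem}[Optimal networks]
\label{thm:structure}
Fix an integer \(d\geq2\), and let \(q=q_N\) satisfy \(Nq^d\to0\) and
\(Nq^{d-1}\to\infty\). Let \(G_N\) be networks on \(N\) players with
\(\sigma_q(G_N)\to1/(4d)\). Then
\begin{itemize}
 \item[(i)] \(G_N\) has \((1+o(1))N/d\) gates, and all but \(o(N)\) of its
 other vertices are pages of \(d\)-books;
 \item[(ii)] the expected responsibilities of all vertices other than gates sum
 to \(o(N^2)\).
\end{itemize}
\end{theorem}

The proof is in \ref{app:structure}. Together with Lemma~\ref{lem:support},
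part (ii) determines who pays any bill of order \(bN^2\) on such a network:
every rule that supports full participation assigns a fraction \(1-o(1)\) of it
to the gates.

Books cannot be replaced by cliques in part (i). Even without links between
pages, the ends of a book are joined by \(d\) link-disjoint routes, which all
fail with probability at most \(2^{d-1}q^d\). With probability tending to one,
a chain of such books keeps its gates connected and loses only \(o(N)\) pages.
It therefore attains the share \(1/(4d)\) as well.

\subsection{Social welfare and the smallest financing gap}
\label{subsec:welfare}

Full participation uniquely maximizes the sum of expected payoffs exactly when
\(C<bN\,\E L\). Indeed, all nonempty active sets incur the same cost, and each
proper one has strictly smaller expected output. By Lemma~\ref{lem:support},
full participation is uniquely efficient but cannot be financed exactly when
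\[
 b\Rq(G)<C<bN\,\E L.
\]
Relative to expected gross social benefit, this gap has width
\(1-\sigma_q(G)\). Inequality \eqref{eq:share} is therefore a lower bound on
the gap of every network. Combining it with the clique chains gives the values
in Table~\ref{tab:staircase}.

\begin{corollary}[The best financeable share]
\label{cor:staircase}
Let \(N\to\infty\) and \(q=q_N\in(0,1)\).
\begin{itemize}
 \item[(i)] If \(Nq^d\to0\) and \(Nq^{d-1}\to\infty\) for a fixed integer
 \(d\geq1\), then \(\sigma^*(N,q)\to1/(4d)\).
 \item[(ii)] If \(q\) is bounded away from one and
 \(\ell=\ln N/\ln(1/q)\to\infty\), then \(\sigma^*(N,q)\sim1/(4\ell)\). This
 covers every fixed \(q\in(0,1)\).
 \item[(iii)] If \(Nq^d\) is bounded away from zero for a fixed integer
 \(d\geq1\), then \(\limsup\sigma^*(N,q)<1/(4d)\).
\end{itemize}
In particular, \(\sigma^*(N,q)\to1/4\) if and only if \(Nq\to0\). All these
statements also hold with \(\max_G\Rq(G)/N^2\) in place of \(\sigma^*(N,q)\).
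\end{corollary}

\begin{proof}
Since \(\Rq(G)/N^2\leq\sigma_q(G)\), it suffices to prove lower bounds for the
first quantity and upper bounds for the second. Part (i) follows from
Theorem~\ref{thm:chain} and \eqref{eq:share}.

For part (ii), note that \(\ell=O(\ln N)\), and fix \(\eta\in(0,1)\). With
\(d=\lceil(1+\eta)\ell\rceil\) we have \(Nq^d\leq N^{-\eta}\), so
Theorem~\ref{thm:chain} gives
\[
 \frac{\Rq(\Gamma_{N,d})}{N^2}\geq\frac{1-o(1)}{4(1+\eta)\ell}.
\]
With \(d=\lfloor(1-\eta)\ell\rfloor+1\) we have \(Nq^{d-1}\geq N^\eta\), so
\eqref{eq:share} gives
\[
 \sigma^*(N,q)\leq\frac1{4(1-\eta)\ell}+O\bigl(N^{-\eta/2}\ln N\bigr).
\]
The error is \(o(1/\ell)\). Letting \(\eta\) decrease to zero proves (ii).

For part (iii), suppose that along a subsequence \(Nq^d\geq\lambda>0\) and
\(\sigma_q(G_N)\geq1/(4d)-o(1)\). Then
\(Nq^{d-1}=N^{1/d}(Nq^d)^{(d-1)/d}\to\infty\). Lemma~\ref{lem:giant} in
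\ref{app:structure} shows that \(L/N\to1\) in probability, so \(\E L\sim N\)
and \(\Var L=o(N^2)\). Now apply \eqref{eq:master} with \(d+1\) in place of
\(d\). Since \(q^{-d}\leq N/\lambda\), its last term is \(o(N^2)\). Hence
\(\sigma_q(G_N)\leq1/(4(d+1))+o(1)\), a contradiction.

The criterion for the limit \(1/4\) follows from (i) and (iii) with \(d=1\),
the latter applied along subsequences.
\end{proof}

For example, if \(q=N^{-\alpha}\), where \(\alpha>0\) and \(1/\alpha\) is not
an integer, the best share converges to \(1/(4\lceil1/\alpha\rceil)\). Reducing
the failure probability from \(N^{-0.51}\) to \(N^{-0.99}\) leaves the limit at
one eighth. The further reduction to \(N^{-1.01}\) doubles it.

\section{Discussion and conclusion}
\label{sec:discussion}

In the optimal networks, a participant can be charged heavily because two large
groups depend on her to reach each other. With unreliable links, that
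dependence lasts only if she has several links to each side. In a simple
network those links need distinct endpoints, and the players at those endpoints
substitute for one another. Each gate therefore requires \(d-1\) participants
who can be charged very little, and capacity falls by the factor \(d\).

Two assumptions can be relaxed. Theorem~\ref{thm:upper} remains true if each
link \(f\) has its own failure probability \(q_f\in[q,1)\). In
\ref{app:upper}, one counts \(f\) with weight \(\ln q_f/\ln q\leq1\) when
measuring bundles and classes, and no step requires these sizes to be integers.
Deliberately degrading some links therefore cannot beat the bound. For the same
reason, allowing up to \(h\) independent parallel links between two players
simply replaces \(q\) by \(q^h\) in that theorem.

It does matter that links fail and participants do not. Suppose instead that
each participant fails independently with probability \(q\), and let \(X\) be
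the number who survive. Expected aggregate responsibility then equals
\(\operatorname{Cov}(L,X)/q\), which is at most \(N^{3/2}/(2\sqrt q)\) by the
Cauchy--Schwarz inequality. This is the familiar square-root bound on
influence. At a fixed failure probability, unreliable participants thus reduce
the best capacity by at least a factor of order \(\sqrt N\), whereas unreliable
links reduce it by a factor of order \(\ln N\).

Some questions remain open. When \(Nq^d\to\lambda\in(0,\infty)\),
Theorem~\ref{thm:chain} and Corollary~\ref{cor:staircase} place every limit
point of the best share in \([1/(4(d+1)),1/(4d))\), but they do not identify
it. The cycle of Section~\ref{sec:introduction} suggests that networks other
than chains may matter there. We have not determined the best share when
\(q\to1\). Finally, Theorem~\ref{thm:structure} treats only fixed \(d\), so at
a fixed failure probability we know the optimal value without a description of
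all networks that attain it.

\appendix

\section{Proof of the capacity bound}
\label{app:upper}

We first bound the responsibility of well-spaced positions in a deterministic
graph. We then bound the expected responsibility of the remaining positions in
\(H\). Throughout, we identify a vertex set with the subgraph it induces.

\subsection{Shadows}

Let \(K\) be a connected graph of order \(m\). Say that a vertex \(v\)
\emph{has a shadow} if \(K-v\) has a component with at least \(m/2\) vertices.
This \emph{large component} is unique, because \(K-v\) has \(m-1\) vertices.
The \emph{shadow} \(D_K(v)\) is its complement in \(K\). The shadow contains
\(v\), is connected, and has order \(r_v(K)\leq m/2\). Its only vertex with a
neighbor outside it is \(v\). We omit the subscript when the graph is clear.

\begin{lemma}[Nested shadows]
\label{lem:shadows}
In a connected graph \(K\), the following statements hold.
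\begin{itemize}
 \item[(a)] At most one vertex has no shadow.
 \item[(b)] Let \(u\ne v\) have shadows. If \(v\in D(u)\), then
 \(D(v)\subseteq D(u)\setminus\{u\}\). If neither vertex lies in the shadow of
 the other, the two shadows are disjoint.
 \item[(c)] Let \(u\ne v\) have shadows, with \(v\in D(u)\). Put
 \(T=D(u)\setminus D(v)\) and \(X=K-D(v)\). Then \(T=D_X(u)\), so \(T\) is
 connected. Every neighbor of \(v\) in \(X\) belongs to \(T\).
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let \(z\) be a centroid of a spanning tree, so that each branch at \(z\)
has at most \(m/2\) vertices. For \(v\ne z\), the vertices outside the branch
containing \(v\) form a connected set of order at least \(m/2\).

(b) Suppose that \(v\in D(u)\). The set \((K-D(u))\cup\{u\}\) is connected,
avoids \(v\), and has more than \(m/2\) vertices. It therefore lies in the
large component of \(K-v\), which proves the inclusion. If neither vertex lies
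in the shadow of the other, then \(D(u)\) is connected, avoids \(v\), and meets
the large component of \(K-v\) at \(u\). Hence it lies in that component.

(c) The graph \(X\) is connected and contains \(u\). The large component of
\(K-u\) lies in \(X\), so it is a component of \(X-u\) with at least
\(m/2\geq|X|/2\) vertices. Its complement in \(X\) is \(T\). Finally, all
neighbors of \(v\) lie in \(D(u)\), because \(v\in D(u)\setminus\{u\}\).
\end{proof}

Inclusion of shadows thus makes the vertices that have shadows into a rooted
forest. The \emph{parent} of \(v\) is the vertex with the smallest shadow
strictly containing \(D(v)\), if there is one. Write \(t(v)=|D(v)|\). Given
\(d\geq1\), call \(v\) \emph{crowded} if it has a parent \(u\) with
\(t(u)-t(v)\leq d-1\). No vertex is crowded when \(d=1\). Let \(n(x)\) be the
number of uncrowded vertices that have a shadow of order at least \(x\).

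\begin{lemma}[Uncrowded vertices]
\label{lem:packing}
For every integer \(x\) with \(2d\leq x\leq m/2\),
\begin{equation}
 n(x)\leq2+\frac{m-2x}{d}.
 \label{eq:levels}
\end{equation}
Moreover, the values \(r_v(K)\) of all uncrowded vertices sum to at most
\(m^2/(4d)+2dm\).
\end{lemma}

\begin{proof}
For a vertex \(u\) with \(t(u)\geq x\), let \(\nu(u)\) count its uncrowded
proper descendants \(v\) with \(t(v)\geq x\). We show by induction that
\[
 \nu(u)\leq\frac{t(u)-x}{d}.
\]
Let \(v_1,\ldots,v_j\) be the children of \(u\) with \(t(v_i)\geq x\). The case
\(j=0\) is immediate. If \(j=1\) and \(v_1\) is crowded, then
\(\nu(u)=\nu(v_1)\). If \(j=1\) and \(v_1\) is uncrowded, then
\(\nu(u)=\nu(v_1)+1\) and \(t(u)\geq t(v_1)+d\). The claim follows in both
cases. If \(j\geq2\), disjointness of the children's shadows gives
\[
 \nu(u)\leq j+\frac{t(u)-jx}{d}\leq\frac{t(u)-x}{d},
\]
because \((j-1)x\geq2(j-1)d\geq jd\).

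Now let \(j\) be the number of roots with shadows of order at least \(x\). If
\(j\leq1\), then \(n(x)\leq1+(m/2-x)/d\). If \(j\geq2\), then
\(n(x)\leq j+(m-jx)/d\), which decreases in \(j\). Both cases give
\eqref{eq:levels}.

Substituting \(y=x-d\), we obtain
\begin{equation}
 \sum_{2d\leq x\leq m/2}\left(2+\frac{m-2x}{d}\right)
 \leq\frac1d\sum_{1\leq y\leq m/2}(m-2y)
 \leq\frac{m^2}{4d}.
 \label{eq:level-sum}
\end{equation}
The uncrowded vertices with shadows have total responsibility
\(\sum_{x\geq1}n(x)\). The terms with \(x>m/2\) vanish, and those with \(x<2d\)
sum to at most \((2d-1)m\). A vertex without a shadow adds at most \(m\).
\end{proof}

\subsection{Bundles of links}

Fix \(S\subseteq V\), and reveal the state of every link with both ends in
\(S\) or both ends outside \(S\). This determines the components of \(H-S\).
For \(v\in S\) and such a component \(Q\), the \emph{bundle} \(B=(v,Q)\) is the
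set of all links of \(G\) between \(v\) and \(Q\), provided that this set is
nonempty. The bundles partition the unrevealed links. A bundle \emph{works} if
at least one of its links works. Given the revealed links, bundles fail
independently, with probabilities \(q^{|B|}\). Put
\[
 \Delta_B=L(H)-L(H-B),
\]
where \(H-B\) is obtained by deleting the links of \(B\). Because \(Q\) is
connected by revealed links,
\begin{equation}
 \Delta_B=\delta_B\,\mathbf 1\{B\text{ works}\},
 \label{eq:delta}
\end{equation}
where \(\delta_B\geq0\) depends only on the links outside \(B\).

\begin{lemma}[Bundle inequality]
\label{lem:bundle}
For every \(S\subseteq V\),
\[
 \E\sum_B q^{|B|/2}\Delta_B\leq\sqrt{N\Var L}.
\]
\end{lemma}

\begin{proof}
Write \(\E'\) and \(\Var'\) for expectation and variance given the revealed
links. List the bundles as \(B_1,B_2,\ldots\), and put \(\phi_j=q^{|B_j|}\).
Start from the revealed working links and add the working links of one bundle
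at a time. Let \(I_j\) indicate that the two ends of \(B_j\) lie in different
components just before its turn. Define
\[
 \xi_j=\frac{\phi_j-\mathbf 1\{B_j\text{ fails}\}}{\sqrt{\phi_j}},
 \qquad
 M=\sum_jI_j\xi_j.
\]
The \(\xi_j\) are conditionally independent, with mean zero and variance
\(1-\phi_j\), and \(I_j\) depends only on earlier bundles. Hence \(\E'M=0\) and
\[
 \E'M^2=\sum_j(1-\phi_j)\,\E'I_j
 =\E'\,\#\{j:I_j=1\text{ and }B_j\text{ works}\}\leq N.
\]
The last step holds because each counted bundle merges two components.

If \(I_j=0\), the ends of \(B_j\) are connected without it, so
\(\delta_{B_j}=0\). Thus \(I_j\delta_{B_j}=\delta_{B_j}\). Write
\(L=L(H-B_j)+\Delta_{B_j}\) and average first over the links of \(B_j\). By
\eqref{eq:delta},
\[
 \E'[I_j\xi_jL]
 =\sqrt{\phi_j}\,(1-\phi_j)\,\E'[I_j\delta_{B_j}]
 =\sqrt{\phi_j}\,\E'\Delta_{B_j}.
\]
Summing over \(j\) and applying the Cauchy--Schwarz inequality gives
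\[
 \E'\sum_Bq^{|B|/2}\Delta_B=\E'[M(L-\E'L)]\leq\sqrt{N\Var'L}.
\]
Take expectations, and use Jensen's inequality and \(\E\Var'L\leq\Var L\).
\end{proof}

The weight \(q^{|B|/2}\) is small for a large bundle. The next lemma
compensates for this: a large bundle is correspondingly unlikely to have all
its working links in one small class.

\begin{lemma}[Concentrated bundles]
\label{lem:classes}
Consider \(a\geq1\) links that fail independently with probability \(q\), and a
family of disjoint classes of these links, each of size at most \(k\), where
\(k\geq1\). Given that some link works, the probability that one class contains
all working links is at most \(q^{(a-k)/2}\).
\end{lemma}

\begin{proof}
We may assume that \(a>k\). Write \(q=\ee^{-\beta}\), and let the classes have
sizes \(a_1,a_2,\ldots\). The conditional probability is
\[
 \frac{\sum_iq^{a-a_i}(1-q^{a_i})}{1-q^a}
 =\frac{\sum_i(\ee^{\beta a_i}-1)}{\ee^{\beta a}-1}.
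\]
Convexity gives \(\ee^{\beta a_i}-1\leq(a_i/k)(\ee^{\beta k}-1)\), and
\(\sum_ia_i\leq a\). The probability is therefore at most
\[
 \frac{a(\ee^{\beta k}-1)}{k(\ee^{\beta a}-1)}
 =q^{(a-k)/2}\,\frac{a\sinh(\beta k/2)}{k\sinh(\beta a/2)}.
\]
The last fraction is at most one, because \(\sinh(y)/y\) increases for \(y>0\).
\end{proof}

From now on, \(K\) denotes a largest component of \(H\), with ties broken by a
fixed rule. Let \(Z\) be the sum of \(r_v(H)\) over the crowded vertices of
\(K\).

\begin{lemma}[Crowded vertices]
\label{lem:crowded}
For every \(d\geq1\),
\[
 \E Z\leq\ee d\sqrt{\frac{N\Var L}{q^{d-1}}}.
\]
\end{lemma}

\begin{proof}
We may assume that \(d\geq2\). Put \(k=d-1\), and first fix \(S\). For a bundle
\(B=(v,Q)\), let \(X_B\) be the component of \(H-B\) containing \(Q\). Call
\(B\) \emph{narrow} if it works and some shadow of the graph \(X_B\), of order
at most \(k\), contains the \(Q\)-ends of all its working links.

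Condition on all links outside \(B\). This fixes \(X_B\) and \(\delta_B\). By
Lemma~\ref{lem:shadows}(b), the maximal members among the shadows of \(X_B\) of
order at most \(k\) are disjoint. Since \(G\) is simple, each of them contains
the \(Q\)-ends of at most \(k\) links of \(B\). By Lemma~\ref{lem:classes}, the
conditional probability that \(B\) is narrow is at most \(q^{(|B|-k)/2}\) times
the probability that it works. Equation \eqref{eq:delta} and
Lemma~\ref{lem:bundle} now give
\begin{equation}
 \E\sum_{B\text{ narrow}}\Delta_B
 \leq q^{-k/2}\,\E\sum_Bq^{|B|/2}\Delta_B
 \leq q^{-k/2}\sqrt{N\Var L}.
 \label{eq:narrow}
\end{equation}

Next choose \(S\) at random, independently of \(H\), by including each vertex
independently with probability \(1/d\). Fix \(H\) and a crowded vertex \(v\)
with parent \(u\). Put \(T=D_K(u)\setminus D_K(v)\) and \(X=K-D_K(v)\). Since
\(|T|\leq d-1\), the event
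\[
 v\in S,\qquad T\cap S=\varnothing
\]
has probability at least \(d^{-1}(1-1/d)^{d-1}\geq1/(\ee d)\).

Suppose that this event occurs. By Lemma~\ref{lem:shadows}(c), \(T\) is
connected, so it lies in one component \(Q\) of \(H-S\). This component avoids
\(v\) and meets \(X\), so \(T\subseteq Q\subseteq X\). Every working link from
\(v\) to \(X\) ends in \(T\), and there is at least one. These links are
therefore exactly the working links of \(B=(v,Q)\). Deleting them splits \(K\)
into \(X\) and \(D_K(v)\). Hence \(X_B=X\), and \(B\) is narrow because
\(T=D_X(u)\). Since \(|D_K(v)|\leq|X|\), both \(L(H-B)\) and \(L(H-v)\) equal
\(\max\{|X|,L(H-K)\}\). Thus \(\Delta_B=r_v(H)\).

Different vertices \(v\) give different bundles. For each \(H\), the average
over \(S\) of \(\sum_{B\text{ narrow}}\Delta_B\) is therefore at least
\(Z/(\ee d)\). Averaging \eqref{eq:narrow} over \(S\) completes the proof.
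\end{proof}

\subsection{Completing the proof}

To compare capacity with expected output, we need a form of the tightness
theorem of \citet{Hutchcroft2021}. We include the short argument. It uses the
inequality of \citet{vandenBergKesten1985}: for independent links, the
probability that several increasing events are witnessed by pairwise disjoint
sets of working links is at most the product of their probabilities.

\begin{lemma}[Tightness of output]
\label{lem:tight}
For all positive integers \(s\) and \(j\),
\begin{equation}
 \Prob(L>2js)\leq\Prob(L>s)^j.
 \label{eq:tight}
\end{equation}
Moreover, \(\E L^2\leq96(\E L)^2\).
\end{lemma}

\begin{proof}
In a rooted tree with at least \(s\) edges, choose a deepest vertex whose
descendant subtree has at least \(s\) edges. Each branch below it, including
the edge to it, has at most \(s\) edges. Collecting branches one at a time
gives a subtree with between \(s\) and \(2s\) edges, and pruning those branches
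leaves a tree. By repetition, a tree with at least \(2js\) edges contains \(j\)
edge-disjoint subtrees with at least \(s\) edges each. If \(L>2js\), a spanning
tree of \(K\) therefore contains \(j\) disjoint witnesses of the increasing
event \(L>s\). This proves \eqref{eq:tight}.

Put \(\mu=\E L\geq1\) and \(s=\lfloor2\mu\rfloor\). Markov's inequality gives
\(\Prob(L>s)\leq1/2\), so \(\Prob(L>4j\mu)\leq2^{-j}\) for all \(j\geq0\).
Hence
\[
 \E L^2\leq16\mu^2\,\E\left\lceil\frac{L}{4\mu}\right\rceil^2
 \leq16\mu^2\sum_{j\geq0}(2j+1)2^{-j}=96\mu^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A vertex outside \(K\) has responsibility zero in \(H\), and
\(r_v(H)\leq r_v(K)\) for \(v\in K\). Lemma~\ref{lem:packing} therefore gives
\[
 R(H)\leq\frac{L^2}{4d}+2dL+Z.
\]
Taking expectations and applying Lemma~\ref{lem:crowded} proves
\eqref{eq:master}.

For \eqref{eq:capacity}, put \(U=N^2-\E L^2\). Then
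\(\Var L\leq\E(N-L)^2\leq U\), and the arithmetic--geometric mean inequality
gives
\[
 \ee d\sqrt{\frac{NU}{q^{d-1}}}\leq\frac U{4d}+\frac{\ee^2d^3N}{q^{d-1}}.
\]
Substitute this into \eqref{eq:master}, and use
\(2d\,\E L\leq2d^3N/q^{d-1}\) and \(\ee^2+2<10\).

For \eqref{eq:share}, divide \eqref{eq:master} by \(N\,\E L\).
Lemma~\ref{lem:tight} gives \(\sqrt{\Var L}\leq10\,\E L\). Since
\(N\geq\sqrt{Nq^{d-1}}\) and \(2+10\ee<30\), we obtain
\begin{equation}
 \sigma_q(G)\leq\frac1{4d}\cdot\frac{\E L^2}{N\,\E L}
 +\frac{30d}{\sqrt{Nq^{d-1}}}.
 \label{eq:share-refined}
\end{equation}
The bound follows because \(\E L^2\leq N\,\E L\).
\end{proof}

\section{Proof of the description of optimal networks}
\label{app:structure}

We first show that a network with a nearly optimal share keeps almost everyone
connected.

\begin{lemma}[Output of nearly optimal networks]
\label{lem:giant}
Fix \(d\geq1\). Along any sequence of networks with \(Nq^{d-1}\to\infty\) and
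\(\sigma_q(G_N)\geq1/(4d)-o(1)\), we have \(L/N\to1\) in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:share-refined}, \(\E L^2\geq(1-o(1))N\,\E L\). It follows that
\(\E[L(N-L)]=o(N^2)\), and hence
\begin{equation}
 \Prob\bigl(\eta N\leq L\leq(1-\eta)N\bigr)\to0
 \qquad\text{for every }\eta>0.
 \label{eq:two-values}
\end{equation}
By Lemma~\ref{lem:tight}, it also follows that \(\E L\geq(1-o(1))N/96\).
Together with \eqref{eq:two-values}, this gives \(\Prob(L>N/2)\geq1/100\) for
large \(N\). Fix \(j\), and apply \eqref{eq:tight} with
\(s=\lfloor N/(4j)\rfloor\) to obtain \(\Prob(L>s)\geq100^{-1/j}\). Using
\eqref{eq:two-values} again, we find that
\(\liminf\Prob(L>(1-\eta)N)\geq100^{-1/j}\) for every \(\eta>0\). Now let \(j\)
tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Fix \(\varepsilon\in(0,1/8)\). We say that \emph{few} vertices have a property
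if their expected number is \(O(\varepsilon N)+o(N)\), where the implied
constant depends only on \(d\). Shadows and parents refer to the largest
component \(K\) of \(H\).

\emph{Step 1: most vertices lie in layers of order \(d\).}
Lemma~\ref{lem:giant} gives \(\Rq(G_N)\sim N^2/(4d)\), and
Lemma~\ref{lem:crowded} gives \(\E Z=o(N^2)\). As in
Lemma~\ref{lem:packing},
\[
 R(H)\leq Z+2dN+\sum_{2d\leq x\leq N/2}n(x).
\]
By \eqref{eq:levels}, each difference \(2+(N-2x)/d-\E n(x)\) in this range is
nonnegative. By \eqref{eq:level-sum} with \(m=N\), the differences sum to
\(o(N^2)\). We can therefore choose an integer
\(x\in[\varepsilon N,2\varepsilon N]\) with
\[
 \E n(x)\geq(1-4\varepsilon)\frac Nd-o(N).
\]

Call a vertex \emph{heavy} if it has a shadow of order at least \(x\). The
heavy vertices form a rooted forest with at most \(1/\varepsilon\) leaves,
since the leaves have disjoint shadows. Hence all but at most \(2/\varepsilon\)
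heavy vertices \(v\) are the only heavy child of a parent \(u\). For each such
\(v\), define its \emph{layer} by \(T(v)=D(u)\setminus D(v)\). The layer
consists of the vertices whose smallest enclosing heavy shadow is \(D(u)\).
Layers are therefore disjoint, and \(u\) is the only heavy vertex in \(T(v)\).

Let \(n'\geq n(x)-2/\varepsilon\) be the number of layers of order at least
\(d\), and let \(Y\) be the set of vertices \(v\) with \(|T(v)|=d\).
Disjointness gives \(dn'+(n'-|Y|)\leq N\). Thus
\(\E|Y|\geq N/d-O(\varepsilon N)-o(N)\), and the layers of the vertices in
\(Y\) cover all but few vertices.

\emph{Step 2: most of these layers form books in \(H\).}
Call a vertex \(w\) \emph{thin} if there is a set \(T\not\ni w\) of \(d\)
vertices, connected in \(H\), such that \(w\) has at most \(k=d-1\) working
links to \(T\) and deleting them lowers \(L\) by at least \(\varepsilon N\). We
claim that the expected number of thin vertices is \(o(N)\).

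Since \(q\to0\), we may assume that \(d^2q\leq1\). A bundle of \(a>k\) links
has at most \(k\) working links with probability at most
\[
 \binom akq^{a-k}\leq(dq)^{a-k}\leq q^{(a-k)/2}.
\]
Conditioning on the bundle working only lowers this probability, and the final
bound is trivial for \(a\leq k\). As in \eqref{eq:narrow}, for every \(S\) the
expected sum of \(\Delta_B\) over bundles with at most \(k\) working links is
therefore at most \(q^{-k/2}N^{3/2}=o(N^2)\).

Now let \(S\) be a uniformly random subset of \(V\). If \(w\) is thin with
witness \(T\), then \(w\in S\) and \(T\cap S=\varnothing\) with probability
\(2^{-d-1}\). In that case \(T\) lies in a component \(Q\) of \(H-S\). The
vertex \(w\) has no working link to \(Q\setminus T\), since otherwise deleting
its links to \(T\) would leave \(L\) unchanged. The bundle \(B=(w,Q)\) thus has
at most \(k\) working links and satisfies \(\Delta_B\geq\varepsilon N\).
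Averaging over \(S\) proves the claim.

By Lemma~\ref{lem:giant}, we may restrict attention to the event
\(L\geq3N/4\), on which every other component has order at most \(N/4\). Let
\(v\in Y\) have parent \(u\), and suppose that neither is thin. Deleting the
links from \(v\) to the connected set \(T(v)\) cuts off \(D(v)\) and lowers
\(L\) by at least \(\varepsilon N\). Hence \(v\) is adjacent in \(H\) to all
\(d\) vertices of \(T(v)\). The set \(T'=(T(v)\cup\{v\})\setminus\{u\}\) is
then connected. Deleting the links from \(u\) to \(T'\) cuts off
\(D(u)\setminus\{u\}\), whose order lies between \(\varepsilon N\) and \(L/2\).
Hence \(u\) is adjacent to all of \(T'\). A vertex of \(T(v)\setminus\{u\}\)
has no neighbor outside \(D(u)\) and none in \(D(v)\setminus\{v\}\). So
\(T(v)\cup\{v\}\) is a \(d\)-book of \(H\) with ends \(u\) and \(v\). Distinct
members of \(Y\) have distinct parents, so this conclusion holds for all but
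few \(v\in Y\).

\emph{Step 3: the books belong to \(G_N\).}
Call a vertex \emph{damaged} if it has degree at most \(2d\) in \(H\) and one
of its links has failed. List its links in a fixed order. If it is damaged, a
failure occurs within the first \(2d+1\) places of the list. The expected
number of damaged vertices is therefore at most \((2d+1)qN=o(N)\).

Let \(Y'\) consist of those \(v\in Y\) for which \(T(v)\cup\{v\}\) is a book as
in Step~2 with no damaged page. Each such set is a \(d\)-book of \(G_N\). The
layers of the vertices in \(Y'\) still cover all but few vertices. Suppose that
\(v\in Y'\) is itself covered, say \(v\in T(w)\) with \(w\in Y'\). Since \(v\)
is heavy, it is the parent of \(w\). The books \(T(v)\cup\{v\}\) and
\(T(w)\cup\{w\}\) then meet only at \(v\), and they contain all its neighbors
in \(H\). Thus \(v\) has degree \(2d\) in \(H\), and it is a gate of \(G_N\)
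unless it is damaged. All but few members of \(Y'\) are therefore gates.

It follows that \(G_N\) has at least \(N/d-O(\varepsilon N)-o(N)\) gates and at
least \((d-1)N/d-O(\varepsilon N)-o(N)\) pages. No vertex is both, because a
page has degree at most \(d\). Since \(\varepsilon\) is arbitrary, part (i)
follows.

Each layer contains exactly one heavy vertex. The number of heavy vertices thus
exceeds \(|Y'|\) by at most the number of uncovered vertices, so few heavy
vertices fail to be gates. Each of them has responsibility at most \(N\). With
at most one exception, every vertex that is not heavy has responsibility below
\(2\varepsilon N\). The expected responsibilities of the vertices other than
gates therefore sum to \(O(\varepsilon N^2)+o(N^2)\), which proves part (ii).
\end{proof}

\end{document}
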